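\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\st}{\operatorname{st}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Nearly Tight Query Complexities of Rank-Based Stochastic\\
Nonconvex Optimization with One Gradient Norm per Sample}
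\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-based zeroth-order (ZO) algorithms work with the order of function values instead of the values themselves.
A recent algorithm of Ye for smooth stochastic functions has a query bound of $\cO(d/\varepsilon^2)$ for reaching $\norm{\nabla f(x)}^2\le\varepsilon$ in dimension $d$.
From each sampled function it uses the ranking of one batch of points and, through its step size, one gradient norm.
We show that the optimal query complexity with this feedback is
$\widetilde\Theta(\sqrt d/\varepsilon^2+d/\varepsilon^{3/2})$.
The bounds also match in the smoothness, the initial gap and the gradient bound.
The lower bound covers all randomized algorithms.
It requires small $\varepsilon$, at least polylogarithmic dimension, and a factor of two between the assumed lower and upper bounds on the stochastic gradient norm.
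Thus, in dimensions up to order $1/\varepsilon$, the known bound can be improved by a factor $\sqrt d$ and, up to logarithms, by no more.
Function values achieve $\cO(d/\varepsilon^{3/2})$ under the same assumptions, so rankings can be polynomially less efficient than values even when a gradient norm is supplied.
A second gradient norm per sample removes this gap, up to logarithms.
\end{abstract}

\section{Introduction}

In many zeroth-order (ZO) problems, candidate solutions can be ordered but not scored.
Evolution strategies keep only the order of their samples \citep{hansen}, and human evaluators are usually asked for preferences \citep{tang}.
It is natural to ask how many extra queries this loss of information costs.

For deterministic smooth functions, \citet{yedet} obtains rank-based bounds within logarithmic factors of the standard value-based ones; see also \citet{wang} for stationary points from comparisons.
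For a stochastic objective $f=\EE_\xi f(\cdot\,;\xi)$ with $L$-smooth samples, initial gap $\Delta$ and gradient second moment at most $G_u^2$, \citet{ye} gives the bound $\cO(dL\Delta G_u^2/\varepsilon^2)$ for reaching $\norm{\nabla f(x)}^2\le\varepsilon$.
This agrees with the value-based rate of \citet{ghadimi}, and that paper concludes that ordinal feedback suffices for optimal query efficiency.

Two observations reopen the question.
First, the step size of \citet{ye} is proportional to $\norm{\nabla f(x_t;\xi_t)}$.
The algorithm therefore receives one real number from each sample in addition to the ranking, and without it the problem is unsolvable (Remark~\ref{rem:nonorm}).
Second, smooth samples allow variance reduction, which lowers the value-based rate to $\cO(d/\varepsilon^{3/2})$ \citep{fang,ji}.
So we should ask how much variance reduction is possible with a ranking and one norm.

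Existing lower bounds do not answer this.
\citet{jamieson} treat noisy comparisons of a strongly convex function, and \citet{chen} bound the cost of estimating first-order information at one point from comparisons.
\citet{arjevani} prove $\Omega(\varepsilon^{-2})$ for stochastic gradients, and $\Omega(\varepsilon^{-3/2})$ under mean-squared smoothness, without a dimension factor.
Closest to our lower bound is the work of \citet{xia}, who prove $\Omega(d/\varepsilon^2)$ for function values in high dimension.
They impose $L$-smoothness only on the mean, so their bound does not apply here.

Our contributions are as follows.
In all of them, each sample is used for one batch of points chosen in advance, as in \citet{ye}.
\begin{itemize}
\item We give an algorithm that uses a ranking and one norm per sample and needs
\begin{equation}\label{eq:rate}
\frac{\sqrt d\,L\Delta G_u^2}{\varepsilon^2}+\frac{d\,L\Delta G_u}{\varepsilon^{3/2}}
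\end{equation}
queries for small $\varepsilon$, up to logarithmic factors (Theorem~\ref{thm:up}).
\item We prove that \eqref{eq:rate} is optimal for this feedback, up to logarithmic factors (Theorem~\ref{thm:low}).
This holds when $\varepsilon$ is small, $d$ is at least polylogarithmic, and the assumed lower bound $G_\ell$ on the gradient norm is at most $G_u/2$.
In the same regime, $\widetilde\Omega(L\Delta G_u^2/\varepsilon^2)$ samples are needed even with rankings of any polynomial length.
\item With two norms per sample, we show that the first term of \eqref{eq:rate} disappears.
That term is therefore caused by seeing the scale of each sample at only one point.
\end{itemize}

The factor $\sqrt d$ has the following source.
Rankings show how a stochastic gradient turns from one point to another, but not how its length changes.
Suppose the stochastic gradients are spread evenly over $k$ dimensions.
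Then the unseen changes of length need about $\sqrt k$ descent steps to spoil an estimate of $\nabla f$, and repairing it costs about $kG_u^2/\varepsilon$ queries.
This gives $\sqrt k\,G_u^2/\varepsilon$ queries per step, and both proofs make this count precise.

Our algorithm builds on recursive gradient estimation \citep{fang}, nested and tree-shaped reference points \citep{snvrg,arora}, the one-bit estimator \citep{cai}, and Maurey's sampling argument \citep{pisier}.
Subspaces learned from gradients were used in ZO optimization by \citet{choromanski}.
Our lower bound follows the chain method of \citet{carmon} and \citet{arjevani} and, like \citet{xia}, charges an estimation cost to each stage.
Long chains in low dimension were constructed for exact gradient oracles by \citet{zhou} and \citet{ou}.
Ours is of the same recursive kind as that of \citet{zhou}, with a time coordinate and nested plateaus.
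The new step is to hide the way forward in monotone transformations of the samples, which no ranking can detect.

\section{Notation and Preliminaries}

Norms are Euclidean, $a_+=\max\{a,0\}$, and $c,C$ are positive absolute constants that may change from line to line.
We write $\KL$ for the Kullback--Leibler divergence and $I$ for mutual information.
The objective is $f(x)=\EE_\xi[f(x;\xi)]$ on $\RR^d$, and the initial point is $0$.
A point $x$ is \emph{$\varepsilon$-stationary} if $\norm{\nabla f(x)}^2\le\varepsilon$.
We use the assumptions of the nonconvex theorem of \citet{ye}.

\begin{assumption}\label{ass:L}
Every $f(\cdot\,;\xi)$ is $L$-smooth, that is, its gradient is $L$-Lipschitz. Moreover, $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{ass:u}
For all $x$, $\EE_\xi\norm{\nabla f(x;\xi)}^2\le G_u^2$.
\end{assumption}
\begin{assumption}\label{ass:l}
For all $x$ and $\xi$, $\norm{\nabla f(x;\xi)}\ge G_\ell>0$.
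\end{assumption}

We do not treat strong convexity, which on $\RR^d$ is incompatible with Assumption~\ref{ass:u}.

In one \emph{call} to the \emph{rank--norm oracle}, the algorithm submits a list $x^1,\dots,x^N\in\RR^d$.
The oracle draws a fresh $\xi$.
It returns the ranking of $f(x^1;\xi),\dots,f(x^N;\xi)$, including ties, and the number $\norm{\nabla f(x^1;\xi)}$.
The call costs $N$ \emph{queries}.
Both $N$ and the points may depend on earlier answers and on private randomness.
An iteration of \citet{ye} is one call, with the current iterate listed first.

Our bounds are expressed through
\[
A:=\frac{L\Delta}{\varepsilon},\qquad B:=\frac{G_u^2}{\varepsilon},\qquad M:=1+\lceil\log_2(dAB)\rceil .
\]
We always assume $A,B\ge1$, and a tilde hides powers of $M$.
The quantity \eqref{eq:rate} equals $A(\sqrt dB+d\sqrt B)$.

\begin{remark}\label{rem:nonorm}
Rankings alone are not enough.
Let $G_\ell\le G_u/2$, let $a=\min\{G_u/4,L,\Delta\}$, and let $\xi$ be a uniform sign.
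The two problems $f_\pm(x;\xi)=\frac34G_u\xi x+a\sqrt{1+(x\pm1)^2}$ on $\RR$ satisfy all three assumptions and produce the same rankings.
For $\varepsilon<a^2/2$ they have no common $\varepsilon$-stationary point.
\end{remark}

\section{Algorithm Description}

Split the stochastic gradient into its length $r(x):=\norm{\nabla f(x;\xi)}$ and its direction $z(x):=\nabla f(x;\xi)/r(x)$, suppressing $\xi$.
For $u\sim\mathcal N(0,I_d)$ and a smoothing parameter $\alpha>0$, one comparison gives
\begin{equation}\label{eq:Y}
Y(x):=\sqrt{\pi/2}\;\sign\Big(f\big(x+\alpha u/\norm{u}^2;\xi\big)-f(x;\xi)\Big)\,u .
\end{equation}
Each of the following statistics is obtained from one call, with fresh $\xi$ and fresh Gaussian vectors:
\begin{itemize}
\item $r(x)Y(x)$, using two queries;
\item $r(x')\big(Y(x)-Y(x')\big)$, with the same $u$ at both points, using four queries;
\item $\hat z(x)$, the average of $Y(x)$ over $d$ independent vectors $u$, using $d+1$ queries.
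\end{itemize}

To transfer a gradient estimate from $x'$ to $x$, we use the identity
\begin{equation}\label{eq:split}
\nabla f(x)=\nabla f(x')+\EE\big[r(x')(z(x)-z(x'))\big]+\EE\big[(r(x)-r(x'))z(x)\big].
\end{equation}
The second statistic estimates the middle term.
The last term involves two norms of one sample, so we cannot sample it.
However, it lies close to the span of a few copies of $\hat z(x)$.
Algorithm~\ref{alg} estimates the gradient afresh inside this span and ignores the last term outside it.

\begin{algorithm}[t]
\caption{Rank-Based Variance Reduction with Subspace Refreshing}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0=0$ and $\alpha>0$. Let $2^m$ be the largest power of two at most $\min\{\sqrt d,\sqrt B\}$. Set $\gamma=\sqrt\varepsilon/20$, $\delta=\gamma/(3m+1)$ and $T=\lceil L\Delta/\gamma^2\rceil$.
\FOR{$t=0,\dots,T-1$}
\IF{$2^m$ divides $t$}
\STATE Let $g_t$ be the average of $\lceil2dG_u^2/\delta^2\rceil$ copies of $r(x_t)Y(x_t)$.
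\ELSE
\STATE Let $2^l$ be the largest power of two dividing $t$. Set $p=t-2^l$, $D=2^l\gamma$, $k=\lceil3D^2/\delta^2\rceil$.
\STATE Let $P_t$ be the orthogonal projector onto the span of $k$ copies of $\hat z(x_t)$.
\STATE Let $a_t$ be the average of $\lceil2kG_u^2/\delta^2\rceil$ copies of $r(x_t)Y(x_t)$.
\STATE Let $b_t$ be the average of $\lceil16dG_uD/\delta^2\rceil$ copies of $r(x_p)(Y(x_t)-Y(x_p))$.
\STATE Set $g_t=P_ta_t+(I_d-P_t)(g_p+b_t)$.
\ENDIF
\STATE Set $x_{t+1}=x_t-(\gamma/L)\,g_t/\norm{g_t}$, or $x_{t+1}=x_t$ if $g_t=0$.
\ENDFOR
\STATE {\bf Output:} $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

In this section Assumptions~\ref{ass:L}--\ref{ass:l} hold.
We study the \emph{ideal run}, in which the sign in \eqref{eq:Y} is replaced by $\sign\ip{z(x),u}$.
The proof of Theorem~\ref{thm:up} passes to the actual run.

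\begin{lemma}\label{lem:Y}
In the ideal run, for fixed $x,x'$ and a fixed orthogonal projector $P$,
\begin{gather*}
\EE[Y(x)\mid\xi]=z(x),\qquad \EE[\norm{PY(x)}^2\mid\xi]=\tfrac\pi2\tr P,\qquad \EE[\norm{\hat z(x)}^2\mid\xi]\le3,\\
\EE\norm{r(x')(Y(x)-Y(x'))}^2\le2\pi dG_uL\norm{x-x'}.
\end{gather*}
\end{lemma}
\begin{proof}
The first identity follows by decomposing $u$ along $z(x)$, and the second from $\EE\norm{Pu}^2=\tr P$.
Together they give $\EE[\norm{\hat z(x)}^2\mid\xi]\le1+\pi/2$.

Let $\phi$ be the angle between $z(x)$ and $z(x')$.
Then $\phi\le\frac\pi2\norm{z(x)-z(x')}\le\pi L\norm{x-x'}/r(x')$.
The two signs differ with probability $\phi/\pi$, independently of $\norm u$.
Hence $\EE[\norm{Y(x)-Y(x')}^2\mid\xi]=2d\phi$.
Multiply by $r(x')^2$ and use $\EE\,r(x')\le G_u$.
\end{proof}

\begin{lemma}\label{lem:err}
In the ideal run, $\EE\norm{g_t-\nabla f(x_t)}\le\gamma$ for every $t$.
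\end{lemma}
\begin{proof}
Let $e_t=g_t-\nabla f(x_t)$.
If $2^m$ divides $t$, then $\EE\norm{e_t}\le\delta$ by Lemma~\ref{lem:Y}.
Otherwise condition on the earlier iterations, and note that $L\norm{x_t-x_p}\le D$.
Put $s(\xi)=r(x_t)-r(x_p)$ and $w=\EE[s(\xi)z(x_t)]$, so that $|s(\xi)|\le D$.
By \eqref{eq:split},
\[
e_t=(I_d-P_t)e_p+P_t\big(a_t-\nabla f(x_t)\big)+(I_d-P_t)(b_t-\EE b_t)-(I_d-P_t)w .
\]
Since $\tr P_t\le k$ and $a_t$ is independent of $P_t$, Lemma~\ref{lem:Y} bounds the second moments of the second and third terms by $\delta^2$.
Let $\hat z_1,\dots,\hat z_k$ be the copies defining $P_t$, with samples $\xi_1,\dots,\xi_k$.
The vector $\frac1k\sum_is(\xi_i)\hat z_i$ is unknown to the algorithm, but it lies in the range of $P_t$ and has mean $w$.
Therefore
\[
\EE\norm{(I_d-P_t)w}^2\le\EE\Big\|w-\frac1k\sum_{i=1}^ks(\xi_i)\hat z_i\Big\|^2\le\frac{3D^2}{k}\le\delta^2 .
\]
Thus $\EE\norm{e_t}\le\EE\norm{e_p}+3\delta$.
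Passing from $t$ to $p$ removes the last binary one of $t$, so a multiple of $2^m$ is reached within $m$ steps.
Hence $\EE\norm{e_t}\le(3m+1)\delta=\gamma$.
\end{proof}

\section{Hard Instances}

The local notation of the last two sections is now released.
Fix $T=2^m$ with $m+1\le M$, an integer $k\ge M^8$, and a real $\Gamma\ge C_0M^4$, where $C_0$ is a large absolute constant.
Put $K=4000$ and $\eta=1/(1000M^2)$.

We construct an objective $F=V+H$ whose stochastic gradients have norm in $[\Gamma,2\Gamma]$.
The part $V$ forces an algorithm to find $T$ secret vectors in $\RR^k$ before it can find a point with $\norm{\nabla F}\le\eta$.
The part $H$ points towards these vectors but is expensive to observe.

\subsection{Construction}

Number the nodes of the complete binary tree with $T$ leaves as $1,\dots,n_*=2T-1$ in post-order: left subtree, right subtree, then the node.
Let $\nu_n$ be the height of $n$, with leaves at height $0$.
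Let $R_n=2^{\nu_n}$, and let $\ch(n)$ be the set of children of $n$.
The subtree of $n$ is $\{p(n)+1,\dots,n\}$, where $p(n)=n+1-2R_n$.
Define the \emph{stacks} $\st(0)=\emptyset$ and $\st(n)=\{n\}\cup\st(p(n))$.
Then $\st(p(n))$ consists of the left siblings of $n$ and of its ancestors, and
\begin{equation}\label{eq:stack}
\st(n-1)=\ch(n)\cup\st(p(n)).
\end{equation}
Every stack has at most $M$ nodes.
The nodes of $\st(n)$ have height at least $\nu_n$, and those of $\st(n-1)$ have height at least $\nu_n-1$.

A point $x$ consists of a \emph{time} $t\in\RR$, a vector $y\in\RR^k$, and $2m+1$ \emph{registers} in $\RR^k$.
The root has its own register.
At each lower height, the left children share one register and the right children share another.
We write $z_n$ for the register of $n$.
The nodes of $\st(n-1)\cup\{n\}$ have distinct registers, and the dimension is at most $1+2Mk$.

Each node $n$ has a \emph{key} $w_n$, and each leaf $n$ has a further key $v_n$.
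All keys belong to $\{\pm k^{-1/2}\}^k$.
A point \emph{hits} $w_n$ if $e_n:=\norm{z_n/R_n-w_n}\le1/2$, and it hits $v_n$ if $\norm{y-v_n}\le1/2$.

Fix functions $\chi,q,\beta,\theta:\RR\to[0,1]$ with Lipschitz derivatives as follows.
\begin{itemize}
\item $\chi(e)=1$ for $e\le\frac14$, $\chi(e)=0$ for $e\ge\frac12$, and $\chi(e)=\cos^2(2\pi(e-\frac14))$ in between. Thus $-\chi'\ge\chi(1-\chi)$.
\item $q$ is nonincreasing, equals $1$ on $(-\infty,\frac18]$ and $0$ on $[4,\infty)$, and has $-q'\ge\frac18$ on $[\frac14,3]$.
\item $\beta$ equals $0$ on $(-\infty,0.4]$ and $1$ on $[0.6,\infty)$, and $0\le\beta'\le10$.
\item $\theta$ equals $1$ on $[0.3,0.7]$ and $0$ outside $[0.2,0.8]$, and $|\theta'|\le20$.
\end{itemize}
Let $\omega(r)=\int_0^r\min\{s,5\}\,ds$, and set
\[
\chi_n=\chi(e_n),\qquad q_n=q(e_n),\qquad X_n=\prod_{j\in\st(n)}\chi_j,\qquad X_0=1 .
\]
Let $\bar\chi_n=\chi(\norm{y-v_n})$ if $n$ is a leaf, and $\bar\chi_n=1$ otherwise.

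\emph{Stage $n$} is the time interval $[t_{n-1},t_n]$, where $t_0=0$ and $t_n=t_{n-1}+KR_n$.
Put
\[
\ell_n=t_n-t_{p(n)}=KR_n(\nu_n+1),\qquad s_n(t)=\frac{t-t_{n-1}}{KR_n},\qquad \beta_n=\beta\circ s_n,\qquad\theta_n=\theta\circ s_n,
\]
and $t_*=t_{n_*}\le KMT$.
In stage $n$, with $p=p(n)$, define
\begin{align}
S&=\sum_{j\in\st(p)}\ell_jX_j+(1-\beta_n(t))\Big[\sum_{j\in\ch(n)}\ell_jX_j+(t-t_{n-1})X_{n-1}\Big]+\beta_n(t)(t-t_p)X_n,\label{eq:S}\\
U&=R_n\theta_n(t)\Big[X_{n-1}\bar\chi_nq_n+X_n\sum_{j\in\ch(n)}q_j\Big].\label{eq:U}
\end{align}
The coefficients in the bracket of \eqref{eq:S} sum to $t-t_p$, and all coefficients in \eqref{eq:S} sum to $t$.
Outside $[0,t_*]$ let $U=0$.
Let $S=t$ for $t\le0$, and $S=\big(t_*+\int_0^{t-t_*}(1-s)_+\,ds\big)X_{n_*}$ for $t\ge t_*$.
Finally,
\begin{equation}\label{eq:V}
V=t-2S-U+\omega(\norm y)+\sum_{z}R\,\omega\big((\norm z/R-1)_+\big).
\end{equation}
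The sum runs over the registers $z$, and $R$ is the common value of $R_n$ for the nodes that use $z$.

Informally, $V$ decreases with time when the registers hold the keys of the current stack, and increases when one of them is missed.
In the middle of stage $n$, the term $U$ draws the registers from the children's keys to $w_n$, and conversely.

A \emph{hint} is a $C^1$ function $H(t,y)$ with the following properties.
\begin{itemize}
\item[(H1)] $H(t,0)=0$ and $\norm{\nabla_yH}\le4$ everywhere.
\item[(H2)] $|\partial_tH|\le1/8$ when $\norm y\le5$.
\item[(H3)] $\nabla_yH=-v_n$ when $\norm y\le5$, $n$ is a leaf and $s_n(t)\in[0.4,0.6]$.
\end{itemize}

\begin{lemma}\label{lem:reg}
The function $V$ is $CM^4$-Lipschitz and $CM^4$-smooth.
For every hint $H$, the function $F=V+H$ satisfies $F(0)-\inf F\le2KMT$.
\end{lemma}
\begin{proof}
For $0\le n<n_*$, by \eqref{eq:stack}, we have $S=\sum_{j\in\st(n)}\ell_jX_j+(t-t_n)X_n$ and $U=0$ near $t=t_n$, on both sides.
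At $t_*$ the values and gradients also agree.
So $V$ is $C^1$, and it suffices to bound derivatives on each piece.

There $S$ and $U$ are sums of $\cO(M)$ terms $a(t)\Pi$.
Take $R=R_j$ for the terms of the first sum in \eqref{eq:S}, $R=R_n$ for the other terms of stage $n$, and $R=T$ for $t\ge t_*$.
Then $|a|\le CMR$, and $|a'|,|a''|\le CM$ almost everywhere.
Each $\Pi$ is a product of at most $M+2$ radial factors with values in $[0,1]$ and length scale at least $R/2$.
Hence $\Pi$ is $(CM/R)$-Lipschitz and $(CM^2/R^2)$-smooth.
The remaining terms of \eqref{eq:V} are $C$-Lipschitz and $C$-smooth, which proves the first claim.

Next, $F(0)=0$, $t-2S\ge-t_*-1$ and $U\le3T$.
By (H1), $\omega(\norm y)+H\ge\omega(\norm y)-4\norm y\ge-8$.
Thus $F\ge-KMT-3T-9\ge-2KMT$.
\end{proof}

\subsection{Descent Direction}

We now show that $F$ has a direction of descent at every point that misses the key of the root.

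\begin{lemma}\label{lem:stat}
Let $H$ be a hint and $F=V+H$. If $\norm{\nabla F(x)}\le\eta$, then $x$ hits $w_{n_*}$.
\end{lemma}
\begin{proof}
If $\norm y>5$, then $\nabla_yU=0$ and $\norm{\nabla_yF}\ge5-4$.
So $\norm y\le5$.
Since $|\partial_tU|\le60/K$, property (H2) and $|\partial_tF|\le\eta$ give
\begin{equation}\label{eq:mid}
1/4\le\partial_tS\le3/4 .
\end{equation}
This is false for $t\le0$.
For $t\ge t_*$ it implies $\chi_{n_*}>0$, as required.
It remains to contradict \eqref{eq:mid} when $t$ lies in a stage $n$.
Write $p=p(n)$.

\emph{Step 1: the registers.}
Let $j\in\st(n-1)\cup\{n\}$ have $e_j>1/4$, and move $z_j$ straight away from $R_jw_j$ at unit speed.
This changes only $\chi_j$, $q_j$ and one term of the last sum in \eqref{eq:V}.
The functions $S$ and $U$ are polynomials with nonnegative coefficients in $\chi_j$ and $q_j$.
So each term of $-2S-U$ has a nonnegative derivative.
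With $r=\norm{z_j}/R_j$, the term of the last sum has derivative $0$ if $r\le1$, and at least $\omega'(r-1)\frac{r-1}{r+1}$ if $r>1$.
All these derivatives are nonnegative, so each of them is at most $\eta$.
In particular $r\le2$, whence $e_j\le3$ and $-q'(e_j)\ge1/8$.
Using also $-\chi'\ge\chi(1-\chi)$, we obtain
\begin{align}
X_j(1-\chi_j)&\le\eta&&\text{if $X_j$ has a coefficient at least $R_j$ in \eqref{eq:S}},\label{eq:a}\\
\theta_n(t)\,\bar\chi_nX_{n-1}(1-\chi_n)&\le8\eta,\label{eq:b}\\
\theta_n(t)\,X_n(1-\chi_j)&\le4\eta&&\text{for }j\in\ch(n).\label{eq:c}
\end{align}
These inequalities also hold when the relevant $e_j$ is at most $1/4$, since then $\chi_j=1$.

\emph{Step 2: the ends of the stage.}
Let $i=n-1$ if $s_n(t)<0.4$, and $i=n$ if $s_n(t)>0.6$.
In both cases $\partial_tS=X_i$, and \eqref{eq:a} applies to every $j\in\st(i)$.
For these $j$ we have $X_i\le X_j$, so
\[
X_i(1-X_i)\le\sum_{j\in\st(i)}X_j(1-\chi_j)\le M\eta<3/16 .
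\]
This contradicts \eqref{eq:mid}.

\emph{Step 3: the middle of the stage.}
Let $s_n(t)\in[0.4,0.6]$, so that $\theta_n(t)=1$.
If $n$ is a leaf, (H3) gives $\nabla_yF=y-v_n-\nabla_yU$, and $-\nabla_yU$ is a nonnegative multiple of $y-v_n$.
Hence $\norm{y-v_n}\le\eta$.
So $\bar\chi_n=1$ whether or not $n$ is a leaf.
Combining \eqref{eq:b} and \eqref{eq:c} with \eqref{eq:a} for $j\in\st(p)$, we get
\[
X_{n-1}(1-X_n)\le9M\eta,\qquad X_n(1-X_{n-1})\le9M\eta .
\]
Put $\delta=18M\eta$.
If one of $X_{n-1},X_n$ is at least $1/2$, these inequalities show that both are at least $1-\delta$.
Otherwise they show that both are at most $\delta$.
Write the bracket in \eqref{eq:S} as $(t-t_p)\bar X$, where $\bar X\in[0,1]$.
Then
\[
\partial_tS=(1-\beta_n(t))X_{n-1}+\beta_n(t)X_n+\beta_n'(t)(t-t_p)(X_n-\bar X),\qquad 0\le\beta_n'(t)(t-t_p)\le10M .
\]
So $\partial_tS\ge1-11M\delta$ in the first case, and $\partial_tS\le11M\delta$ in the second.
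Since $11M\delta=0.198$, both contradict \eqref{eq:mid}.
\end{proof}

\subsection{Stochastic Functions}

Let $\sigma$ be a uniform sign.
With probability $1/2$ the sample $F(\cdot\,;\xi)$ is the \emph{plain sample} $\frac32\Gamma\sigma t+2V$.
Otherwise it is a \emph{hint sample}, whose mean we denote by $2H$.
We use one of two hint samples, depending on $k$ and $\Gamma$.
Sums over $n$ below run over the leaves, and random variables are independent unless stated otherwise.

\paragraph{Scale hint, used when $\sqrt k\le\Gamma/80$.}
Let $\zeta$ be uniform on the sphere of radius $\sqrt k$ in $\RR^k$.
Put $c_k=\EE[\zeta_1\sin\zeta_1]$, so that $c_k\ge\EE\zeta_1^2-\EE\zeta_1^4/6\ge1/2$.
Given $\zeta$, draw independent signs $\tau_n$ with $\EE[\tau_n\mid\zeta]=\frac12\sin\ip{\zeta,v_n}$.
Let $Z$ have density $\phi(s)=\frac{10}\Gamma\cos^2\big(5\pi(s-\Gamma)/\Gamma\big)$ on $[0.9\Gamma,1.1\Gamma]$.
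The hint sample is
\begin{equation}\label{eq:scale}
\sigma Zh(x)+2\psi(h(x)),\qquad h(x)=t+\frac{\ip{\zeta,y}}{\sqrt k},\qquad \psi(s)=-\frac{2\sqrt k}{c_k}\sum_n\tau_n\int_0^s\theta_n .
\end{equation}
We have $2|\psi'|\le8\sqrt k\le\Gamma/10$, so this sample is a strictly increasing function of $\sigma h$.
The law of its ranking therefore does not depend on the keys.

\paragraph{Direction hint, used when $\sqrt k>\Gamma/80$.}
Fix $\rho:\RR\to[0,1]$ with Lipschitz derivative, equal to $1$ on $(-\infty,5]$ and to $0$ on $[15,\infty)$, with $|\rho'|\le1/5$.
Let $\zeta_n\in\{\pm1\}^k$ have independent coordinates and mean $-\kappa\sqrt k\,v_n$, where $\kappa=200/(3\Gamma)\le1/2$.
Let $Z$ be uniform on $[1.2\Gamma,1.8\Gamma]$.
The hint sample is
\begin{equation}\label{eq:dir}
Zh(x),\qquad h(x)=\sigma t+\frac1{50\sqrt k}\sum_n\theta_n(t)\rho(\norm y)\ip{\zeta_n,y}.
\end{equation}

\begin{lemma}\label{lem:sample}
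In both cases $H$ is a hint and $\EE F(\cdot\,;\xi)=V+H$.
Every sample has gradient norm in $[\Gamma,2\Gamma]$ everywhere and is $\Lambda$-smooth, where $\Lambda:=C_1\min\{\sqrt k,\Gamma\}$ for an absolute constant $C_1\ge1$.
\end{lemma}
\begin{proof}
The claims for the plain sample follow from Lemma~\ref{lem:reg}, $k\ge M^8$ and $\Gamma\ge C_0M^4$.

For \eqref{eq:scale}, we have $\norm{\nabla h}=\sqrt2$ and $|\psi''|\le80\sqrt k/K$.
So the sample is $C\sqrt k$-smooth, with gradient norm in $\sqrt2\,[0.8\Gamma,1.2\Gamma]$.
Here $H=\EE\psi(h)$, and $\EE\tau_n=0$ gives $\EE\psi(t)=\EE\psi'(t)=0$.
For a unit vector $e$ we have $|\ip{\nabla_yH,e}|\le4\EE|\ip{\zeta,e}|\le4$, which proves (H1).
Next, $|\partial_tH|=|\EE[\psi'(h)-\psi'(t)]|\le80\norm y/K$, which proves (H2).
In the situation of (H3), $|h-t|\le5\le0.1K$, so $\theta_n(h)=1$.
By rotation invariance,
$\nabla_yH=-c_k^{-1}\EE[\zeta\sin\ip{\zeta,v_n}]=-v_n$.

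For \eqref{eq:dir}, let $e$ be a unit vector.
The function $\theta_n(t)\rho(\norm y)\ip{e,y}$ is $C$-smooth, its $y$-gradient has norm at most $4$, and its $t$-derivative is at most $300/K$ in absolute value.
The $\theta_n$ have disjoint supports, so $\norm{\nabla h}\in[0.9,1.1]$ and the sample is $C\Gamma$-smooth.
Finally $H=-\sum_n\theta_n(t)\rho(\norm y)\ip{v_n,y}$, which satisfies (H1)--(H3).
\end{proof}

The next lemma limits what one call can reveal, wherever its points are placed.

\begin{lemma}\label{lem:info}
To each list of $N$ points one can assign \emph{charges} $b_n\ge0$, indexed by the leaves and not depending on the keys, with the following properties.
We have $\sum_nb_n\le N$, and for the scale hint also $\sum_nb_n\le k$.
Let $\Pi$ be the law of the oracle's answer on a hint sample, and let $\Pi^{n,i}$ be this law after the $i$-th coordinate of $v_n$ is flipped.
Then, for all keys and every leaf $n$,
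\[
\sum_{i=1}^k\KL(\Pi\,\|\,\Pi^{n,i})\le\frac{C\,b_n\log(2N)}{\Gamma^2}.
\]
\end{lemma}
\begin{proof}
Revealing additional variables can only increase the divergences.

\emph{Scale hint.}
If $N\le k/2$, let $P$ be the projector onto the span of the $y$-parts of the list.
Otherwise let $P=I_k$.
Thus $\tr P\le\min\{2N,k\}$.
Reveal $(\sigma,P\zeta)$.
This pair has a law that does not depend on the keys, and it determines the ranking and $h(x^1)$.
The rest of the answer is the norm $\sqrt2\,(Z+2\sigma\psi'(h(x^1)))$.

Condition on $(\sigma,P\zeta)$ and put $\vartheta=\theta_n(h(x^1))$.
If $\vartheta=0$, the law of the norm does not depend on $v_n$.
Otherwise the norm divided by $\sqrt2$ has density
\[
\pi_\mu=\frac{1+\mu}2\phi_++\frac{1-\mu}2\phi_-,\qquad\mu=\EE[\tau_n\mid P\zeta]\in[-\tfrac12,\tfrac12],
\]
where $\phi_\pm$ are translates of $\phi$ by opposite amounts of size at most $8\sqrt k\,\vartheta$.
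Let $\mu_i$ be the value of $\mu$ after the flip.
We bound $\KL$ by the $\chi^2$-divergence, and use $\pi_{\mu_i}\ge(\phi_++\phi_-)/4$ and $\int((\sqrt\phi)')^2=25\pi^2/\Gamma^2$.
This gives
\begin{equation}\label{eq:kl}
\KL(\pi_\mu\|\pi_{\mu_i})\le2(\mu-\mu_i)^2\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le\frac{Ck\vartheta^2}{\Gamma^2}(\mu-\mu_i)^2 .
\end{equation}
Given $P\zeta$, the vector $\zeta-P\zeta$ is uniform on a sphere of radius at most $\sqrt k$ in $\ker P$.
Hence
\[
\mu=\tfrac12\sin\ip{P\zeta,v_n}\cdot g\big(1-\norm{Pv_n}^2\big),\qquad g(s):=\EE\big[\cos(\sqrt s\ip{\zeta,e})\mid P\zeta\big],
\]
where $e$ is a unit vector in $\ker P$, and $g\equiv1$ if $P=I_k$.
We have $|g|\le1$.
If $P\ne I_k$, then $\dim\ker P\ge k/2$, so $|g'|\le\frac12\EE[\ip{\zeta,e}^2\mid P\zeta]\le1$.
The flip changes $\ip{P\zeta,v_n}$ by at most $2|(P\zeta)_i|/\sqrt k$, and $\norm{Pv_n}^2$ by at most $4\sqrt{P_{ii}/k}$.
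Therefore
\[
\sum_i(\mu-\mu_i)^2\le\frac1k\sum_i\big(|(P\zeta)_i|+2\sqrt{P_{ii}}\big)^2\le\frac5k\big(\norm{P\zeta}^2+\tr P\big).
\]
By \eqref{eq:kl}, the claimed inequality holds with
$b_n=\frac14\EE\big[\theta_n(h(x^1))^2(\norm{P\zeta}^2+\tr P)\big]$.
Since $\sum_n\theta_n^2\le1$ and $\EE\norm{P\zeta}^2=\tr P$, we have $\sum_nb_n\le\frac12\tr P\le\min\{N,k\}$.

\emph{Direction hint.}
Let $b_n$ be the number of listed points with time in $(t_{n-1},t_n)$.
Let $W$ consist of the answer, $\sigma$, and all $\zeta_j$ with $j\ne n$.
If $b_n=0$, the law of $W$ does not depend on $v_n$, so let $b_n\ge1$.
Given $\sigma$ and these $\zeta_j$, the ranking of the other points is fixed, and each of the $b_n$ points can be inserted in at most $2N$ ways.
The norm lies in $[\Gamma,2\Gamma]$, and given everything except $Z$ it is uniform on an interval of length at least $\Gamma/2$.
Hence
\[
I(\zeta_n;W)\le b_n\log(2N)+\log2\le2b_n\log(2N).
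\]
Let $a_i=\EE\zeta_{n,i}=\pm\kappa$.
The density of the flipped law of $W$ with respect to the original law is
\[
J_i=1-\frac{2a_i}{1-\kappa^2}\,\EE[\zeta_{n,i}-a_i\mid W]\in[\tfrac13,3].
\]
So the divergence is at most
$\EE[(1-J_i)^2/J_i]\le C\kappa^2\,\EE\big(\EE[\zeta_{n,i}\mid W]-a_i\big)^2$.
By Pinsker's inequality this is at most $C\kappa^2I(\zeta_{n,i};W)$.
The coordinates of $\zeta_n$ are independent, so $\sum_iI(\zeta_{n,i};W)\le I(\zeta_n;W)$.
\end{proof}

\subsection{Events}

Now draw all keys independently and uniformly.
We regard the output of an algorithm as a last list, which is not answered and has no charge.

\begin{lemma}\label{lem:hit}
There are absolute constants $c_2,C_2>0$ with the following property.
Suppose an algorithm always submits at most $Q$ points, including its output, and incurs total charge at most $b$.
If $k\ge C_2\log(2QT)$ and $b\le c_2Tk\Gamma^2/\log(2Q)$, then it hits $w_{n_*}$ with probability at most $1/4$.
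\end{lemma}
\begin{proof}
Fix the algorithm's random seed.
Extend the algorithm to all answer sequences in such a way that it never submits more than $Q$ points.
Strengthen the oracle: it announces the type of the sample, and on a plain sample it reveals $\sigma$ and $(V,\nabla V)$ at every listed point.

A vector within distance $1/2$ of a key makes an angle of at most $\pi/6$ with it.
By Hoeffding's inequality, a fixed point therefore hits a given key with probability at most $e^{-3k/8}$.

The \emph{predecessors} of $w_n$ are the keys $w_j$ with $j\in\ch(n)$, or the key $v_n$ if $n$ is a leaf.
Call $w_n$ \emph{premature} if some list hits it while one of its predecessors has not been hit by an earlier list.
Define the events
\begin{align*}
\cE_0&:=\{\text{some key is premature}\},\\
\cE_n&:=\{v_n\text{ is hit, and the total charge to $n$ is at most }2b/T\}\qquad(n\text{ a leaf}).
\end{align*}

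\emph{Probability of $\cE_0$.}
For a node $n$, consider the modified run in which $\chi_n$ and $q_n$ are replaced by $0$ in $V$.
This run is independent of $w_n$, so it hits $w_n$ with probability at most $Qe^{-3k/8}$.
Consider a point that misses $w_n$, misses the key of the parent of $n$ (if there is one), and misses some predecessor of $w_n$.
By \eqref{eq:S} and \eqref{eq:U}, the modification does not change $V$ near this point.

On $\cE_0$, choose a premature key $w_n$ whose first hit is earliest.
All lists before this hit miss $w_n$ and some predecessor.
They also miss the parent's key, which would otherwise be premature and hit earlier.
With the same samples, the modified run thus submits the same lists up to and including the one that hits $w_n$.
Hence $\Pr(\cE_0)\le2TQe^{-3k/8}\le1/8$.

\emph{Probability of $\cE_n$.}
Condition on all keys except $v_n$.
Consider the modified run in which $\bar\chi_n$ is replaced by $0$ in $V$, and which stops before any call that would raise the total charge to $n$ above $2b/T$.
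On $\cE_n$ it agrees with the true run until a list hitting $v_n$ has been submitted.
Let $\mathcal T$ be its transcript, with law $\Pi_v$ when $v_n=v$.
In this run only the hint samples depend on $v_n$.
Write $v^{\oplus i}$ for $v$ with its $i$-th coordinate flipped.
The chain rule and Lemma~\ref{lem:info} give, for every $v$,
\[
\sum_i\KL(\Pi_v\|\Pi_{v^{\oplus i}})\le\frac{C\log(2Q)}{\Gamma^2}\cdot\frac{2b}T\le2Cc_2k .
\]
For small $c_2$, Lemma~\ref{lem:lsi} yields $I(v_n;\mathcal T)\le k/128$.
An independent copy of $v_n$ is hit in $\mathcal T$ with probability at most $Qe^{-3k/8}\le e^{-k/4}$.
By Lemma~\ref{lem:fano}, for large $C_2$,
\[
\Pr(\cE_n)\le\frac{k/128+\log2}{k/4}\le\frac1{16}.
\]

Finally, suppose that $w_{n_*}$ is hit and $\cE_0$ fails.
Then every $v_n$ is hit.
At most $T/2$ leaves receive total charge above $2b/T$, so at least $T/2$ of the events $\cE_n$ hold.
By Markov's inequality this has probability at most $1/8$.
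\end{proof}

\section{Main Theorems and Query Complexities}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{ass:L}--\ref{ass:l} hold, and let $A,B\ge1$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} makes a number of queries $Q$ that does not depend on $\alpha$ and satisfies
\[
Q\le C\log^5(2d)\Big(A\big(\sqrt dB+d\sqrt B\big)+dB\Big).
\]
If $\alpha\le G_\ell/(40LQ)$, its output is $\varepsilon$-stationary with probability at least $0.8$.
\item[(b)] The same guarantee can be achieved with $\cO(AB)$ calls of $d+1$ queries each.
\item[(c)] If each call returns the gradient norms at both $x^1$ and $x^2$, the same guarantee can be achieved with $C\log^3(2B)\,(Ad\sqrt B+dB)$ queries.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By smoothness,
\[
f(x_{t+1})\le f(x_t)-\frac\gamma L\norm{\nabla f(x_t)}+\frac{2\gamma}L\norm{g_t-\nabla f(x_t)}+\frac{\gamma^2}{2L}.
\]
Summing and using Lemma~\ref{lem:err}, the output $\hat x$ of the ideal run satisfies
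$\EE\norm{\nabla f(\hat x)}\le L\Delta/(\gamma T)+2.5\gamma\le0.175\sqrt\varepsilon$.
So the ideal run fails with probability at most $0.175$.

The difference in \eqref{eq:Y} equals $\alpha\norm u^{-2}\big(r(x)\ip{z(x),u}+s\big)$ for some $|s|\le L\alpha/2$.
Its sign differs from the ideal sign only if $|\ip{z(x),u}|\le L\alpha/(2G_\ell)$, which has probability at most $L\alpha/G_\ell$.
By a union bound along the ideal run, the two runs coincide except with probability $1/40$.
The total failure probability is at most $0.2$.

It remains to count queries.
An iteration with exponent $l<m$ has $k\le C4^l(m+1)^2$ and costs at most
$C(m+1)^4\big(4^l(d+B)+2^ld\sqrt B\big)$.
There are at most $T2^{-l}$ such iterations.
At most $1+T2^{-m}$ other iterations remain, each of cost at most $C(m+1)^2dB$.
Thus
\[
Q\le C(m+1)^5\Big(T\big(2^m(d+B)+d\sqrt B+2^{-m}dB\big)+dB\Big).
\]
Now use $T\le401A$ and $\frac12\min\{\sqrt d,\sqrt B\}<2^m\le\min\{\sqrt d,\sqrt B\}$.

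(b) Let every $g_t$ be the average of $\lceil3G_u^2/\gamma^2\rceil$ copies of $r(x_t)\hat z(x_t)$.
Lemma~\ref{lem:Y} gives the conclusion of Lemma~\ref{lem:err}, and the rest is unchanged.

(c) Let $2^m$ be the largest power of two at most $\sqrt B$.
Omit $a_t$, set $P_t=0$, and form $b_t$ from copies of
\[
r(x_t)Y(x_t)-r(x_p)Y(x_p)=r(x_p)\big(Y(x_t)-Y(x_p)\big)+\big(r(x_t)-r(x_p)\big)Y(x_t).
\]
In the ideal run this has mean $\nabla f(x_t)-\nabla f(x_p)$.
Its second moment is at most $4\pi dG_uD+\pi dD^2\le16dG_uD$, because $D\le G_u$.
So the conclusion of Lemma~\ref{lem:err} holds again.
An iteration with exponent $l<m$ now costs at most $C(m+1)^22^ld\sqrt B$, and we sum as before.
\end{proof}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ such that the following holds whenever
\begin{equation}\label{eq:regime}
G_\ell\le G_u/2\qquad\text{and}\qquad\min\big\{d,\;B,\;A/\sqrt B\big\}\ge CM^{12}.
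\end{equation}
Consider a randomized algorithm for the rank--norm oracle that satisfies one of two budgets on every run:
\begin{itemize}
\item[(a)] it makes at most $cM^{-12}A(\sqrt dB+d\sqrt B)$ queries; or
\item[(b)] it makes at most $cM^{-15}AB$ calls and at most $2^{M^2}$ queries.
\end{itemize}
Here the budget, (a) or (b), is the same for all runs.
Then there is a problem on $\RR^d$ satisfying Assumptions~\ref{ass:L}--\ref{ass:l} on which, with probability at least $3/4$, neither the output nor any queried point is $\varepsilon$-stationary.
\end{theorem}
\begin{proof}
Put $\gamma=\sqrt\varepsilon/\eta$ and $\Gamma=G_u/(2\gamma)=\sqrt B/(2000M^2)$.
Take $k=\lfloor(d-1)/(2M)\rfloor$ in case (a) and $k=M^8$ in case (b).
By \eqref{eq:regime}, we have $k\ge M^8$, $\Gamma\ge C_0M^4$ and $1+2Mk\le d$.
With $\Lambda$ from Lemma~\ref{lem:sample}, let $T=2^m$ be the largest power of two at most $\eta^2A/(2KM\Lambda)$.
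This number is at least $1$, by $\Lambda\le C_1\Gamma$ and \eqref{eq:regime}.
It is also at most $A$, so $m+1\le M$.

Pad the construction with unused coordinates, and define
\[
f(x;\xi)=\lambda\gamma\,F(x/\lambda;\xi),\qquad\lambda=\gamma\Lambda/L .
\]
By Lemma~\ref{lem:sample}, every sample is $L$-smooth and has gradient norm in $[G_u/2,G_u]$.
By Lemma~\ref{lem:reg}, the initial gap is at most $2KMT\gamma^2\Lambda/L\le\Delta$.
The oracles for $f$ and $F$ differ only by known rescalings.
By Lemma~\ref{lem:stat}, if $x$ is $\varepsilon$-stationary for $f$, then $x/\lambda$ hits $w_{n_*}$.

In both cases at most $Q=2^{M^2}+1$ points are submitted, so $\log(2QT)\le3M^2$.
A large $C$ in \eqref{eq:regime} forces $M$ to be large, and hence $k\ge C_2\log(2QT)$.
Lemma~\ref{lem:hit} therefore applies whenever the total charge is at most
\begin{equation}\label{eq:budget}
c'\,\frac{A}{M^7}\cdot\frac{k\Gamma^2}{\min\{\sqrt k,\Gamma\}}=c'\,\frac A{M^7}\max\big\{\sqrt k\,\Gamma^2,\;k\Gamma\big\},
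\end{equation}
where $c'>0$ is an absolute constant.

In case (a), the total charge is at most the number of queries.
Since $k\ge d/(4M)$, the quantity \eqref{eq:budget} is at least $cM^{-12}A(\sqrt dB+d\sqrt B)$.
In case (b), \eqref{eq:regime} gives $\sqrt k\le\Gamma/80$, so the scale hint is used and each call has charge at most $k$.
The quantity \eqref{eq:budget} divided by $k$ is at least $cM^{-15}AB$.

In either case $w_{n_*}$ is hit with probability at most $1/4$ for random keys, and hence for some fixed choice of keys.
\end{proof}

\begin{corollary}\label{cor}
Under \eqref{eq:regime}, consider finding an $\varepsilon$-stationary point with probability $0.8$ from the rank--norm oracle, for all problems satisfying Assumptions~\ref{ass:L}--\ref{ass:l}.
The optimal worst-case number of queries is
\[
\widetilde\Theta\left(\frac{\sqrt d\,L\Delta G_u^2}{\varepsilon^2}+\frac{d\,L\Delta G_u}{\varepsilon^{3/2}}\right).
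\]
Among algorithms making at most $2^{M^2}$ queries, the optimal number of calls is $\widetilde\Theta(L\Delta G_u^2/\varepsilon^2)$.
\end{corollary}
\begin{proof}
Combine the two theorems. The term $dB$ is at most $Ad\sqrt B$, because $A\ge\sqrt B$.
\end{proof}

\begin{remark}
Fix $L,\Delta,G_u$ and $G_\ell\le G_u/2$, and let $d=\lceil\varepsilon^{-a}\rceil$ with $a>0$.
Then \eqref{eq:regime} holds for all small $\varepsilon$.
For $a<1$ the optimal complexity is $\widetilde\Theta(\sqrt d/\varepsilon^2)$.
Up to logarithms, this is smaller than the bound of \citet{ye} by the factor $\sqrt d$, and larger than the value-based bound of \citet{fang} and \citet{ji} by the factor $\varepsilon^{-(1-a)/2}$.
For $a\ge1$ the optimal complexity is $\widetilde\Theta(d/\varepsilon^{3/2})$, which matches that value-based bound.
\end{remark}

\begin{remark}
Theorem~2 of \citet{ye} gives an iteration count proportional to $1/N$, with no upper limit on the batch size $N$.
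By Theorem~\ref{thm:low}(b), this cannot hold for $N$ polynomially larger than $d$.
The discrepancy comes from Lemma~2 there, which treats the directions selected by the ranking as independent Gaussian vectors.
None of our proofs relies on the analysis in that paper.
\end{remark}

\section{Conclusion}

In the regime \eqref{eq:regime}, we determined up to logarithmic factors the query complexity of smooth stochastic nonconvex optimization from one ranking and one gradient norm per sample.
This feedback supports a partial form of variance reduction.
It saves a factor $\min\{\sqrt d,G_u/\sqrt\varepsilon\}$ in queries, but with rankings of polynomial length it saves no polynomial factor in samples.
A second norm per sample recovers the variance-reduced rate of function values, up to logarithms.
We have not optimized the logarithmic factors, and our lower bound does not cover oracles that allow adaptive comparisons on a reused sample.

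\appendix
\section{Useful Lemmas}

The first lemma is a direct consequence of Gross's inequality.
Bounding mutual information through a logarithmic Sobolev inequality is an idea used by \citet{aras}.
The second half of Lemma~\ref{lem:info} follows the principle that a short message carries little Fisher information \citep{barnes}.

\begin{lemma}\label{lem:lsi}
Let $v$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $W$ have law $\Pi_v$ given $v$.
Then $I(v;W)\le\frac12\sum_{i=1}^k\EE_v\KL(\Pi_v\|\Pi_{v^{\oplus i}})$.
\end{lemma}
\begin{proof}
The logarithmic Sobolev inequality on the cube \citep{gross} states that every real function $g$ satisfies
\[
\EE[g^2\log g^2]-\EE[g^2]\log\EE[g^2]\le\frac12\sum_i\EE\big(g(v)-g(v^{\oplus i})\big)^2 .
\]
Let $\pi_v$ be the density of $\Pi_v$ with respect to the law of $W$.
Apply the inequality to $g(v)=\sqrt{\pi_v(w)}$ and integrate over $w$.
The left side becomes $I(v;W)$.
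On the right, use $\int(\sqrt{\pi_v}-\sqrt{\pi_{v'}})^2\le\KL(\Pi_v\|\Pi_{v'})$.
\end{proof}

\begin{lemma}[Fano's inequality]\label{lem:fano}
Suppose an event $\cE$ determined by $(v,W)$ has probability at most $p<1$ under the product of the marginal laws.
Then $\Pr(\cE)\le(I(v;W)+\log2)/\log(1/p)$.
\end{lemma}
\begin{proof}
Data processing, applied to the indicator of $\cE$, gives $I(v;W)\ge\Pr(\cE)\log(1/p)-\log2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aras et~al.(2019)]{aras} E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem[Arora et~al.(2023)]{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.
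\bibitem[Barnes et~al.(2020)]{barnes} L.~Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 21, 2020.
\bibitem[Cai et~al.(2020)]{cai} H.~Cai, D.~McKenzie, W.~Yin, and Z.~Zhang. A one-bit, comparison-based gradient estimator. arXiv:2010.02479, 2020.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Chen et~al.(2026)]{chen} Q.~Chen, K.~Scheinberg, and Z.~Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.
\bibitem[Choromanski et~al.(2019)]{choromanski} K.~Choromanski, A.~Pacchiano, J.~Parker-Holder, Y.~Tang, and V.~Sindhwani. From complexity to simplicity: Adaptive ES-active subspaces for blackbox optimization. In \emph{NeurIPS}, 2019.
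\bibitem[Fang et~al.(2018)]{fang} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem[Ghadimi and Lan(2013)]{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23, 2013.
\bibitem[Gross(1975)]{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.
\bibitem[Hansen and Ostermeier(2001)]{hansen} N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evolutionary Computation}, 9, 2001.
\bibitem[Jamieson et~al.(2012)]{jamieson} K.~Jamieson, R.~Nowak, and B.~Recht. Query complexity of derivative-free optimization. In \emph{NIPS}, 2012.
\bibitem[Ji et~al.(2019)]{ji} K.~Ji, Z.~Wang, Y.~Zhou, and Y.~Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. In \emph{ICML}, 2019.
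\bibitem[Ou et~al.(2026)]{ou} W.~Ou, A.~Paudice, and X.~Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Tang et~al.(2024)]{tang} Z.~Tang, D.~Rybin, and T.-H. Chang. Zeroth-order optimization meets human feedback: Provable learning via ranking oracles. In \emph{ICLR}, 2024.
\bibitem[Wang et~al.(2026)]{wang} H.~Wang, C.~Zhang, X.~Tao, Y.~Zhang, and T.~Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.
\bibitem[Xia and Yuan(2026)]{xia} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem[Ye(2025a)]{yedet} H.~Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200, 2025.
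\bibitem[Ye(2025b)]{ye} H.~Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithm on stochastic smooth functions. arXiv:2512.19104, 2025.
\bibitem[Zhou et~al.(2018)]{snvrg} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.
\bibitem[Zhou et~al.(2026)]{zhou} H.~Zhou, C.~Liu, and T.~Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
\end{thebibliography}
\end{document}
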